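# The Continuum Limit of the Gaussian-Cosine RNA Velocity Chain at Large Bounded Degree

Claude

*Autonomous unpublished manuscript*

**Abstract.** RNA velocity analysis joins $n$ cells in $\mathbb R^d$ by a Markov chain built from a cosine kernel and a Gaussian kernel of bandwidth $\epsilon$. Li, Shi, Wu and Zhou identified the limit of its generator for an infinite sample. The finite-sample theory that followed needs the effective degree $\lambda=n\epsilon^{d/2}$ to diverge. We prove a continuum limit for the paths of the chain on an i.i.d. sample as soon as $\lambda$ exceeds a constant. We assume $d\ge2$, exact velocities and a Lipschitz velocity kernel with self-transitions, and we follow a simple arc of a streamline near which the density $q$ and the velocity $v$ are smooth and do not vanish. The limit is $\dot x=\alpha(\lambda q(x))\,v(x)/|v(x)|$, where the function $\alpha$ depends only on the kernel and on $d$. The chain freezes if $\lambda\to0$, so the bandwidth order $n^{-2/d}$ is sharp. For suitable bandwidths with at least polylogarithmic degree, finite-time expectations given the sample converge at rate $n^{-1/d}$ for $d\ge3$ and $n^{-2/5}$ for $d=2$, up to logarithms. The known rate for the generator is $n^{-1/(d+2)}$.

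**AMS subject classifications:** 60K37, 60J20, 92B15

**Key words:** RNA velocity, continuum limit, bounded degree, random walk in random environment.

## 1 Introduction

RNA velocity assigns a direction of development to each cell of a single-cell data set [1, 10]. Downstream methods turn these directions into a Markov chain on the cells and read developmental routes from its paths. It is therefore important to know when those paths follow the velocity field.

Li, Shi, Wu and Zhou [12, Theorem 4.1] gave the basic answer for the Gaussian-cosine scheme. With sums over cells replaced by integrals, the generator converges as $\epsilon\to0$ to $\alpha_\infty\hat v\cdot\nabla$. Here $\hat v=v/|v|$, and $\alpha_\infty$ is their constant $m_1/m_0$. Li, Wang, Yang and Zhou [13] treated finite samples. Their pointwise generator error is of order $\sqrt\epsilon+\lambda^{-1/2}$, where $\lambda=n\epsilon^{d/2}$, and its optimized value is $n^{-1/(d+2)}$. For other directed graphs, convergence of paths to a diffusion [8] and uniform convergence to a transport operator [6] have been proved at polynomially growing degree.

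All these results need the cells in one neighborhood to approximate an integral. This fails for bounded $\lambda$, where the drift at a cell stays random and the sample contains holes that trap the walk. We answer three questions about the sparse regime. Throughout, $d\ge2$ and the walk follows a simple arc of a streamline on which $q$ and $v$ do not vanish; the precise assumption is (H) below.

- *Is there a continuum limit at bounded degree?* Yes. For all $\lambda$ above a constant $\lambda_0$, the paths follow $\dot x=\alpha(\lambda q(x))\hat v(x)$ (Theorem 4.1). Sparsity can affect the speed, but it does not affect the streamlines.
- *Can the rate $n^{-1/(d+2)}$ be beaten by finite-time predictions?* Yes. For degrees that are at least polylogarithmic and a suitable bandwidth, the root mean square error is at most $n^{-1/d}$ for $d\ge3$ and $n^{-2/5}$ for $d=2$, up to logarithms (Theorem 4.2). With a clock computed from the data, these rates hold for the flow $\dot x=\hat v(x)$ itself.
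- *Can the order of the bandwidth be reduced further?* No. If $\lambda\to0$, the walk does not move on the time scale of [12] (Theorem 4.3).

The problem is one of random walk in a random environment. The ballisticity theorems of [14, 17] concern nearest-neighbor walks in i.i.d. uniformly elliptic lattice environments. They do not apply here, since our non-reversible environment has holes, unbounded dependence and varying coefficients. We do borrow several ideas. Forced runs that erase the past come from Comets and Zeitouni [5]. Bounding a quenched variance by the intersections of two walks goes back to [3] and was developed in [2, 16]. Our auxiliary holding times are a form of the latent variable for normalized random measures [9], and a similar thinning of a Poisson process along a path appears in [4]. Traps are controlled by a maximum principle argument in which each defect of the sample is charged only once.

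Section 2 sets up the model and describes the walk after averaging over the sample. Section 3 constructs the speed function $\alpha$. Section 4 proves the three theorems, and Section 5 concludes. The estimate on traps is proved in the Appendix.

## 2 Models of the cell-cell transition

### 2.1 The Gaussian-cosine chain

Let $\mathbf s_1,\dots,\mathbf s_n$ be i.i.d. cells with density $q$ on $\mathbb R^d$, and let $\mathbf s_0=0$ be the starting cell. For a unit vector $w$ put
$$K_w(z)=e^{-|z|^2}g(\cos\langle z,w\rangle).$$
An undefined cosine is read as $0$, so $K_w(0)=g(0)$. We also set $\hat v=0$ where $v=0$. The chain $(S_j)$ starts at $\mathbf s_0$ and has transition probabilities
$$p_{ij}\propto K_{\hat v(\mathbf s_i)}\big((\mathbf s_j-\mathbf s_i)/\sqrt\epsilon\big),\qquad 0\le j\le n. \tag{2.1}$$
This is the scheme (4.10) of [12]. We write $P^\omega,E^\omega$ for probability and expectation given the cells, and $\mathbb P,\mathbb E$ when the cells are averaged too.

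**Assumption (H).** The dimension is $d\ge2$. The function $g:[-1,1]\to(0,\infty)$ is Lipschitz, non-decreasing and non-constant. The curve $\gamma$ is a compact simple arc of a forward integral curve of $v$ from $0$. Near $\gamma$, the functions $q$ and $v$ are smooth, $q>0$ and $v\ne0$.

Normalize $g$ so that $\int K_w=1$. Then $\int zK_w(z)\,dz=\alpha_\infty w$ with $\alpha_\infty>0$. Set
$$N=\epsilon^{-1/2},\qquad \lambda=nN^{-d},\qquad \Lambda=N^{1/\sqrt\lambda}\ln^2N .$$

Fix any $A\ge100$. Positive constants $c,C$ may change from line to line. They depend on $A$, on the data in (H) and on a test function if there is one, but not on $N$ or $\lambda$. Outside Sections 2 and 4.4 we assume $\lambda\ge\lambda_0$ and $N\ge N_0$. These two thresholds are chosen last. In particular, each of the finitely many powers $\Lambda^C$ below is at most $N^{1/20}$.

### 2.2 Poisson model

We first extend the coefficients from a neighborhood of $\gamma$. Flowing a small transversal disc along $\gamma$ gives an orientation-preserving embedding $\Psi$ of a thin closed ellipsoid. It satisfies $\Psi(0)=0$ and $\partial_1\Psi=\hat v\circ\Psi$, and its image is a neighborhood of $\gamma$. By Palais' theorem [15], such an embedding extends to a diffeomorphism of $\mathbb R^d$ equal to the identity outside a compact set.

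Extend $\hat v$ as $(\partial_1\Psi/|\partial_1\Psi|)\circ\Psi^{-1}$. Extend $q$ to a smooth positive function that is constant outside a compact set. Choose bounded neighborhoods $\mathcal U'\Subset\mathcal U$ of $\gamma$ such that the extensions agree with the original coefficients on $\mathcal U$ and $\int_{\mathcal U}q\le1/2$.

The *Poisson model* is the chain (2.1) with the extended coefficients, run on the origin together with a Poisson process of intensity $nq$.

**Lemma 2.1.** *Let $F\in[-1,1]$ be a function of the path stopped at time $N^2$ or on first leaving $\mathcal U'$. For $|z|\le1$ and $p\in\{1,2\}$,*
$$\mathbb E_{\rm iid}|E^\omega F-z|^p\le C\,\mathbb E_{\rm Poisson}|E^\omega F-z|^p+CnN^2e^{-cN^2}.$$

*Proof.* Every row sum in (2.1) is at least $g(0)$. Hence deleting the cells outside $\mathcal U$ changes $E^\omega F$ by at most $CnN^2e^{-cN^2}$ in mean, in either model.

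Let $\delta=\int_{\mathcal U}q$. On configurations of $k$ random cells in $\mathcal U$, the density of the i.i.d. law with respect to the Poisson law is
$$\mathbb P\big(\mathrm{Poi}(n(1-\delta))=n-k\big)\big/\,\mathbb P(\mathrm{Poi}(n)=n).$$
This is at most $C$ by Stirling's formula. $\square$

From now on we work in the Poisson model and put $X_j=NS_j$. The set of cells $\omega$ is then $\{0\}$ together with a Poisson process of intensity $\lambda a$, where
$$a(x)=q(x/N),\qquad w(x)=\hat v(x/N),\qquad K(x,y)=K_{w(x)}(y-x).$$
Write $N\Psi^{-1}(x/N)=(\ell(x),Y(x))\in\mathbb R\times\mathbb R^{d-1}$. We call $\ell$ the *level*. We have $(\nabla Y)w=0$ and
$$c\le a\le C,\quad |\nabla\ell|\le C,\quad w\cdot\nabla\ell\ge c,\quad |\nabla a|+|\nabla w|+|\nabla^2\ell|\le C/N. \tag{2.2}$$

A *frozen model* has constant coefficients $a=a_*$ and $w=w_*$, with $\ell(x)=w_*\cdot x$. It satisfies (2.2) for every $N$. Section 3 and the Appendix use only (2.2), so they also apply to frozen models.

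### 2.3 Dynamics after averaging over the sample

Let $W(x)=\lambda^{-1}\sum_{y\in\omega}K(x,y)$. Given $\omega$ and the path, attach to step $t$ an independent exponential holding time $\sigma_t$ of rate $W(X_t)$. The *history* $(X_0,\sigma_0,\dots,\sigma_{t-1},X_t)$ generates $\mathcal F_t$. Put
$$V_t=\{X_0,\dots,X_t\},\qquad L_t(y)=\lambda^{-1}\sum_{s<t}\sigma_sK(X_s,y).$$

**Lemma 2.2.** *With respect to Lebesgue measure on holding times and new points, and counting measure on revisits, the history has density*
$$\prod_{s<t}\frac{K(X_s,X_{s+1})}{\lambda}\prod_{y\in V_t\setminus\{0\}}\lambda a(y)\ \exp\Big(-\sum_{y\in V_t}L_t(y)-\lambda\int a\,(1-e^{-L_t})\Big). \tag{2.3}$$
*Given $\mathcal F_t$, the pair $(\sigma_t,X_{t+1})$ is the first point of a Poisson process with intensity $d\sigma\,\Gamma_\sigma(dy)$, where*
$$\Gamma_\sigma(dy)=\lambda^{-1}\sum_{z\in V_t}K(X_t,z)\delta_z(dy)+a(y)K(X_t,y)e^{-L_t(y)-\sigma K(X_t,y)/\lambda}\,dy. \tag{2.4}$$
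*Suppose we also condition on the history up to time $t'$ of a second walk $X'$, independent of $X$ given $\omega$. Then (2.4) holds with $V_t\cup V'_{t'}$ and $L_t+L'_{t'}$.*

*Proof.* Given $\omega$, the likelihood of a history is $\prod_{s<t}\lambda^{-1}K(X_s,X_{s+1})\prod_{y\in\omega}e^{-L_t(y)}$. The multivariate Mecke formula and the Poisson Laplace functional [11] give (2.3). Dividing the densities at times $t+1$ and $t$ gives (2.4). For two walks the likelihoods given $\omega$ multiply, and the calculation is the same. $\square$

We will use two consequences repeatedly.

**(F1)** Deleting a past visit $(X_s,\sigma_s)$ from $V_t$ and $L_t$ changes $\Gamma_\sigma$ by at most $C\lambda^{-1}(1+\sigma_s)e^{-|X_s-X_t|^2/2}$ in total variation. The same holds for a visit of the second walk.

**(F2)** Suppose two rate measures differ by at most $\delta$ for $\sigma\le\Lambda^3$. Then their Poisson processes can be coupled to agree on $[0,\Lambda^3]$ with probability at least $1-\delta\Lambda^3$.

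## 3 The effective speed

### 3.1 Forward progress

Let $B_*=B(0,N^2)$, and let $t_*$ be the exit time from $B_*$. With the constant $\theta\in(0,1]$ fixed in the Appendix, put
$$\psi=e^{-\theta\ell},\qquad u(x)=E^\omega_x\sum_{t<t_*}\psi(X_t).$$
Let $\mathcal E$ be the event that, for all $x\in\omega\cap B_*$,
$$u(x)\le\Lambda\psi(x),\qquad W(x)\ge\Lambda^{-2},\qquad \lambda^{-1}\sum_{y\in\omega}e^{-|y-x|}\le\Lambda. \tag{3.1}$$
Theorem A.1 shows that $\mathbb P(\mathcal E^c)\le N^{-A-1}$.

Call a history *tame* if its jumps have length at most $\ln N$, its holding times are at most $\Lambda^3$, and
$$\ell(X_t)-\ell(X_s)\ge (t-s)/\Lambda-C_1\ln N\qquad\text{for all its times } s\le t. \tag{3.2}$$
Let $\mathcal G$ be the event that $\mathcal E$ holds and the history up to time $N^{3/2}$ is tame. Put $p_t=\mathbb P(\mathcal G^c\mid\mathcal F_t)$.

**Lemma 3.1.** *For a suitable constant $C_1$, we have $\mathbb P(\mathcal G^c)\le N^{-A}$.*

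*Proof.* On $\mathcal E$, a step from $B_*$ violates one of the first two conditions with probability at most $C\Lambda^3e^{-\ln^2N/2}$. Without such a violation, the walk stays in $B_*$ up to time $N^{3/2}$.

Let $P$ be the transition matrix. On $\omega\cap B_*$ we have $Pu=u-\psi\le(1-1/\Lambda)u$ and $\psi\le u$. Therefore
$$E^\omega_x[\psi(X_j);\,j<t_*]\le\Lambda e^{-j/\Lambda}\psi(x).$$
Markov's inequality and a union bound over $s,t$ give (3.2). $\square$

On a tame history, for any fixed $C$ and large $N$,
$$s\le t,\quad \ell(X_t)-\ell(X_s)\le C\ln N\quad\Longrightarrow\quad t-s\le\Lambda^2. \tag{3.3}$$
Thus a ball of radius $\ln N$ is visited at most $\Lambda^2+1$ times, and
$$\sum_s(1+\sigma_s)e^{-|X_s-x|^2/2}\le C\Lambda^5\qquad\text{for every }x. \tag{3.4}$$
By (F1) and (F2), the next increment after a tame history then satisfies
$$d_{\rm TV}\big(\mathrm{Law}(X_{t+1}-X_t\mid\mathcal F_t),\,K_{w(X_t)}(z)\,dz\big)\le\Lambda^C(\lambda^{-1}+N^{-1}). \tag{3.5}$$
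This also holds after conditioning on a second tame history.

### 3.2 Loss of memory

For bounded $\lambda$, the estimate (3.5) says nothing. The next lemma replaces it.

**Lemma 3.2.** *There is an integer $m\le\Lambda^C$ with the following property. Let $t\le N^{4/3}$ and $m\le j\le N$. Let $X^*$ be the walk in the frozen model with $a_*=a(X_t)$ and $w_*=w(X_t)$. Then*
$$d_{\rm TV}\big(\mathrm{Law}(X_{t+m+1}-X_{t+m}\mid\mathcal F_t),\ \mathrm{Law}(X^*_{j+1}-X^*_j)\big)\le\Lambda^C(N^{-1}+p_t).$$

*Proof.* **Step 1: a reference run.** Let $k=\lceil C_2\ln N\rceil$. Take i.i.d. pairs $(\sigma^{(i)},z_i)$, $1\le i\le k$, with density $a_*e^{-a_*\sigma}K_{w_*}(z)$. Put $Z_0=0$ and $Z_i=z_1+\dots+z_i$. For a small constant $c_0$, consider the conditions
$$|Z_i-i\alpha_\infty w_*|\le c_0i+C\quad(i\le k),\qquad \sum_{i=1}^k\sum_{i'=0}^k\sigma^{(i)}e^{-|Z_{i-1}-Z_{i'}|^2}\le Ck. \tag{3.6}$$
For a large $C$ independent of $k$, they hold with probability at least $1/2$. For the first condition this is the strong law of large numbers. For the second it is Markov's inequality, since $\mathbb Ee^{-|Z_i|^2}$ decays exponentially. Let $\Theta$ be the law of the run conditioned on (3.6).

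**Step 2: a minorization.** Consider a tame history at a time $s\in[t,t+\Lambda^C]$. Call $s$ a *record* if $\ell(X_s)=\max_{i\le s}\ell(X_i)$. Suppose that $s$ is a record or that $\lambda\ge\Lambda^6$.

A *launch* consists of the following $k+1$ steps. The walk waits at most $\Lambda^{-5}$ and jumps to a new point $x_0\in B(X_s+rw_*,1)$, where $r=C_3\sqrt{\ln\Lambda}$. It then visits the new points $x_i=x_0+Z_i$ by a run satisfying (3.6). By (2.2), if $c_0$ is small,
$$\ell(x_i)\ge\ell(X_s)+c(r+i). \tag{3.7}$$

Write $L^+=L_{s+k+1}-L_s$. By (2.3) and the inequality $e^{-L_s}(1-e^{-L^+})\le L^+$, the conditional density of a launch is at least
$$e^{-I_1-I_2}\prod_{i=s}^{s+k}K(X_i,X_{i+1})\,a(X_{i+1})\,e^{-\sigma_i\int K(X_i,y)a(y)dy},$$
where
$$I_1=\sum_iL^+(x_i),\qquad I_2=\sum_{y\in V_s}L^+(y)+\sum_iL_s(x_i).$$
Since $g$ is positive and Lipschitz, replacing $a,w$ by $a_*,w_*$ changes the product by a factor $1+O(\Lambda^C/N)$. By (3.6), $I_1\le Ck/\lambda$, which is at most $\ln\Lambda$ for $\lambda\ge\lambda_0$. By (3.4),
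$$I_2\le C+Ck\Lambda^5\lambda^{-1}\exp\big(-\tfrac12\operatorname{dist}(V_s,\{x_i\})^2\big).$$
This is bounded if $\lambda\ge\Lambda^6$. At a record it is bounded by (3.7), provided $C_3$ is large.

The first step of the launch costs a factor $c\Lambda^{-5}e^{-(r+1)^2}$. Hence the law of the next $k+1$ steps dominates a measure of mass $\Lambda^{-C}$ on launches whose last $k$ steps have law $\Theta$. This exponent does not depend on the length of the window containing $s$.

**Step 3: records at a prescribed time.** Suppose $\lambda<\Lambda^6$ and $p_s\le\Lambda^{-3}$, and put $m_1=\lceil\Lambda^{18}\rceil$. On $\mathcal E$, each cell in $B_*$ has self-transition probability at least $\Lambda^{-8}$. Consider the chain formed by the position and the maximal level so far, stopped at $t_*$. Given $\omega$, its kernel has the form $\Lambda^{-8}I+(1-\Lambda^{-8})Q$ with $Q$ stochastic. By comparing binomial distributions, its laws after $i$ and $i+1$ steps differ by at most $C(\Lambda^{-8}i)^{-1/2}$. Consequently
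$$\varrho_i=\mathbb P(\mathcal E,\ s+i<t_*,\ s+i\text{ is a record}\mid\mathcal F_s)$$
satisfies $|\varrho_{i+1}-\varrho_i|\le C\Lambda^{-5}$ for $i\ge m_1$.

By (3.2), on $\mathcal G$ any $\lceil\Lambda^2\rceil+1$ consecutive times contain a record. Thus
$$\varrho_{m_1}\ge\frac{1-p_s}{\Lambda^2+2}-C\Lambda^{-3}.$$
So with conditional probability at least $\Lambda^{-2}/2$, the history at time $s+m_1$ satisfies the hypotheses of Step 2. When $\lambda\ge\Lambda^6$ only tameness is needed, and the same conclusion follows from $p_s\le\Lambda^{-3}$.

**Step 4: coupling.** Run $X$ from time $t$ and $X^*$ from time $j-m$, in rounds. In each round they first make $m_1$ independent steps. Their next $k+1$ steps are coupled by Step 2 if it applies to both, and are independent otherwise. The round succeeds if both walks perform launches with the same sample from $\Theta$.

If the values of $p_\cdot$ for both walks are at most $\Lambda^{-3}$ at the start of a round, the round succeeds with conditional probability at least $\Lambda^{-C_4}$. Let $m$ be the length of $\lceil\Lambda^{C_4+1}\rceil$ rounds. By Doob's inequality, the probability of no success is at most $e^{-\Lambda}+\Lambda^3(p_t+N^{-A})$.

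After the first success, couple the walks step by step using (F2). Choose $C_2$ large. By (3.2) and (3.7), as long as its history is tame, each walk stays at distance at least $\ln N$ from everything it visited before the launch. By (F1), those visits contribute at most $1/N$ to its rates.

As long as the coupling holds, the remaining parts of the two histories are translates of each other. Their recentered rates therefore differ by at most $\Lambda^C/N$ for $\sigma\le\Lambda^3$. So the coupling breaks by time $t+m+1$ with probability at most $\Lambda^C/N+p_t+N^{-A}$. $\square$

### 3.3 The speed function

Define the truncated increment $\Delta_t=(X_{t+1}-X_t)\mathbf 1\{|X_{t+1}-X_t|\le\ln N\}$.

**Lemma 3.3.** *There are $\mu_0$ and a function $\alpha:[\mu_0,\infty)\to[\alpha_\infty/2,2\alpha_\infty]$, depending only on $d$ and $g$, with the following properties. The map $z\mapsto\alpha(e^z)$ is $C^2$ with bounded derivatives, and $|\alpha(\mu)-\alpha_\infty|\le(\ln\mu)^C/\mu$. Moreover, with $\bar w(x)=\alpha(\lambda a(x))w(x)$,*
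$$\big|\mathbb E[\Delta_{t+m}\mid\mathcal F_t]-\bar w(X_t)\big|\le\Lambda^C(N^{-1}+p_t),\qquad t\le N^{4/3}. \tag{3.8}$$

*Proof.* The law of a frozen walk depends only on $\mu=\lambda a_*$ and $w_*$. It is invariant under the orthogonal maps that fix $w_*$. Hence
$$\mathbb E\big[(X^*_{j+1}-X^*_j)\mathbf 1\{|X^*_{j+1}-X^*_j|\le j\}\big]=\alpha_j(\mu)\,w_*$$
for a scalar $\alpha_j(\mu)$.

Apply Lemmas 3.1 and 3.2 to the frozen model itself, with $\lambda=\mu$, $a=1$, $t=0$, $A=100$ and $N=j^{20}$. For $\mu\ge\mu_0$ and $j\ge j_0$ we have $\Lambda^C\le j$. So the laws of the increments at times $j$ and $j+1$ differ by at most $Cj^{-19}$, and
$$\sup_{\mu\ge\mu_0}|\alpha_{j+1}(\mu)-\alpha_j(\mu)|\le Cj^{-18}. \tag{3.9}$$
Set $\alpha=\lim_j\alpha_j$. Lemma 3.2 with $j=\lfloor N\rfloor$ now gives (3.8), since by Lemma 3.1 changing the truncation costs at most $N^{1-A}$.

Next take $N=\lambda=\mu$ and $a=1$, so that $\Lambda\le C\ln^2\mu$. Comparing (3.8) with (3.5) bounds $\alpha(\mu)-\alpha_\infty$. The stated range of $\alpha$ follows on increasing $\mu_0$.

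For the regularity, keep $\lambda=\mu$ and change $a$ from $1$ to $e^z$. By (2.3), the density of a history of $j+1$ steps is multiplied by $\exp(zn_j-(e^z-1)H_j)$. Here $n_j\le j+1$ counts the new points and $H_j=\mu\int(1-e^{-L_{j+1}})$. This factor has mean one, and the choice $e^z=1/2$ gives $\mathbb Ee^{H_j/2}\le2^{j+1}$. We may therefore differentiate under the expectation at $z=0$. For every $\mu$ we get
$$|(\mu\partial_\mu)^3\alpha_j(\mu)|\le Cj\,\mathbb E(1+n_j+H_j)^3\le Cj^4 .$$
On a half-line, the Landau–Kolmogorov inequality states that $\|F^{(i)}\|_\infty\le C\|F\|_\infty^{1-i/3}\|F'''\|_\infty^{i/3}$ for $i=1,2$. Together with (3.9), it shows that the first two derivatives of $(\alpha_{j+1}-\alpha_j)(e^z)$ are summable in the supremum norm. $\square$

## 4 Continuum limits on a finite sample

We measure time in two ways. Each clock $\tau_j$ comes with a vector field $b$.

- **Step clock:** $\tau_j=j\sqrt\epsilon$ and $b(x)=\alpha(\lambda q(x))\,\hat v(x)$.
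- **Displacement clock:** $\tau_j=\sum_{i<j}\hat v(S_i)\cdot(S_{i+1}-S_i)$ and $b(x)=\hat v(x)$.

The first is the time scale of [12]. The second is computed from the data and needs no knowledge of $q$ or $\alpha$.

Let $\Phi$ be the flow of $b$. Let $T\ge0$ be such that $\Phi_t(0)\in\gamma$ for $0\le t\le T$, and put $\kappa=\min\{j:\tau_j\ge T\}$. By Lemma 3.3, $T\le C$, and the extended field $b$ is bounded in $C^2$ uniformly in $\lambda\ge\lambda_0$.

### 4.1 Averaging along a path

**Lemma 4.1.** *Let $J\le CN$. Let $G_s$ be adapted vectors with $|G_s|\le C$, and suppose $|G_{s+1}-G_s|\le C\ln N/N$ on $\mathcal G$. Put $R_j=\sum_{s<j}G_s\cdot(\Delta_s-\bar w(X_s))$. Then*
$$\mathbb P\Big(\max_{j\le J}|R_j|>\Lambda^C\sqrt N\Big)\le CN^{1-A}. \tag{4.1}$$
*For every stopping time $\bar\kappa\le J$,*
$$\big|\mathbb E[R_{\bar\kappa}\mid\mathcal F_j]-R_{j\wedge\bar\kappa}\big|\le\Lambda^C(1+Np_j). \tag{4.2}$$

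*Proof.* For $s\ge m$ put $\zeta_s=G_{s-m}\cdot(\Delta_s-\bar w(X_{s-m}))$. Both $\zeta_s$ and the $s$-th summand of $R$ are bounded by $C\ln N$. On $\mathcal G$ they differ by at most $\Lambda^C/N$. By (3.8),
$$|\mathbb E[\zeta_s\mid\mathcal F_{s-m}]|\le\Lambda^C(N^{-1}+p_{s-m}).$$
Along each residue class modulo $m+1$, the variables $\zeta_s-\mathbb E[\zeta_s\mid\mathcal F_{s-m}]$ are martingale differences. Azuma's maximal inequality and Doob's bound $\mathbb P(\max_sp_s>1/N)\le N^{1-A}$ give (4.1).

For (4.2), replace $R_{\bar\kappa}-R_{j\wedge\bar\kappa}$ by $\sum_{j+m\le s<J}\mathbf 1\{s-m<\bar\kappa\}\zeta_s$. The error is at most $\Lambda^C(1+N\mathbf 1_{\mathcal G^c})$. Now condition the $s$-th term on $\mathcal F_{s-m}$ and use $\mathbb E[p_{s-m}\mid\mathcal F_j]=p_j$. $\square$

### 4.2 Continuum limit at bounded degree

**Theorem 4.1 (Continuum Limit at Bounded Degree).** *Assume (H) and fix $A\ge100$. There are constants $\lambda_0,N_0,C$ such that the following holds for the chain (2.1) on $n$ i.i.d. cells, with either clock. If*
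$$\lambda=n\epsilon^{d/2}\ge\lambda_0,\qquad N=\epsilon^{-1/2}\ge N_0,\qquad n\le N^A,$$
*then with probability at least $1-N^{2-A}$ we have $\kappa\le CN$ and*
$$\max_{j\le\kappa}|S_j-\Phi_{\tau_j}(0)|\le \epsilon^{\frac14-\frac{C}{\sqrt\lambda}}\ln^C(1/\epsilon)\le\epsilon^{1/5}. \tag{4.3}$$

*Proof.* We begin in the Poisson model. Let $\bar\tau_j$ be the clock computed from the truncated increments $\Delta_s$, so that $\bar\tau_j=\tau_j$ on $\mathcal G$. For the displacement clock, (4.1) with $G_s=w(X_s)$ gives
$$\Big|N\bar\tau_j-\sum_{s<j}\alpha(\lambda a(X_s))\Big|\le\Lambda^C\sqrt N .$$
Put $J=\lceil CN\rceil$ with $C$ large, and $\bar\kappa=J\wedge\min\{j:\bar\tau_j\ge T\}$. For either clock, outside an event of probability $CN^{1-A}$, we have $\bar\kappa=\kappa$ and $-o(1)\le\tau_j\le T+C\ln N/N$ for all $j\le\kappa$.

Let $f$ have bounded first and second derivatives. Put $U(\tau,x)=f(\Phi_{T-\tau}(x))$ for $\tau\in[-1,T+1]$, so that $\partial_\tau U+b\cdot\nabla U=0$ there. Extend $U$ to all $\tau$ with bounded first and second derivatives.

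For the step clock take $G_s=\nabla U(\bar\tau_s,S_s)$. For the displacement clock take the projection of this vector orthogonal to $w(X_s)$. In both cases Lemma 4.1 applies, and the first-order term of $U(\tau_{s+1},S_{s+1})-U(\tau_s,S_s)$ is $N^{-1}G_s\cdot(\Delta_s-\bar w(X_s))$. Off the exceptional event, Taylor's formula gives
$$U(\tau_j,S_j)=f(\Phi_T(0))+N^{-1}R_j+O(N^{-1}\ln^2N),\qquad j\le\kappa. \tag{4.4}$$

Take for $f$ the coordinate functions and use (4.1). This gives $|\Phi_{T-\tau_j}(S_j)-\Phi_T(0)|\le\Lambda^CN^{-1/2}$. Applying the Lipschitz map $\Phi_{\tau_j-T}$ proves (4.3).

On this event the path stays in $\mathcal U'$ up to time $\kappa$. Let $\mathcal A$ be the event that $\kappa\le J$, that the path stays in $\mathcal U'$ up to time $\kappa$, and that (4.3) holds. Lemma 2.1 with $F=\mathbf 1_{\mathcal A^c}$, $z=0$ and $p=1$ transfers the bound to the i.i.d. sample. $\square$

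**Remark 4.1.** Take $A\ge2d+100$, fix $\lambda\ge\lambda_0$, and let $\epsilon=(\lambda/n)^{2/d}$. The failure probabilities are then summable in $n$. Hence, for almost every sequence of cells, the path converges in $P^\omega$-probability to the solution of $\dot x=\alpha(\lambda q(x))\hat v(x)$. If instead $\lambda\to\infty$, however slowly, the limit is the equation $\dot x=\alpha_\infty\hat v(x)$ of [12].

### 4.3 Convergence rate given the sample

In this subsection $\lambda\ge\ln^{C_*}N$ for a large constant $C_*$. Then $\Lambda\le e\ln^2N$. We can also arrange that every quantity $\eta=\Lambda^C(\lambda^{-1}+N^{-1})$ below is at most $\Lambda^{-6}$.

Let $X,X'$ be independent given $\omega$, and let $\mathcal F_{s,t}=\mathcal F_s\vee\mathcal F'_t$. For either walk, the event that $\mathcal G$ fails or some $p_s$ exceeds $N^{-50}$ has probability at most $2N^{-50}$. All variables below are $O(N^3)$, and all sums have $O(N^3)$ terms. We therefore suppress errors of $L^1$ norm $O(N^{-20})$, also inside conditional expectations.

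With this convention, (F1) and (F2) show that the laws of $(\sigma_s,X_{s+1})$ given $\mathcal F_{s,t}$ and given $\mathcal F_s$ are at total variation distance at most
$$\Lambda^C\lambda^{-1}\,\#\{t'\le t:\ |X'_{t'}-X_s|\le\ln N\}. \tag{4.5}$$

**Lemma 4.2.** *Let $J\le CN$ and $\mathcal I=\#\{(s,t):s,t\le J,\ |X_s-X'_t|\le\ln N\}$. Then $\mathbb E\mathcal I\le\Lambda^C$ for $d\ge3$, and $\mathbb E\mathcal I\le\Lambda^C\sqrt N$ for $d=2$.*

*Proof.* **Step 1: the transversal coordinate.** Put
$$y_s=\nabla Y(X_s)\Delta_s,\qquad \chi_s=\sum_{j=0}^{m-1}\mathbb E[y_{s+j}\mid\mathcal F_s],\qquad \tilde y_s=y_s+\chi_{s+1}-\chi_s,\qquad \tilde Y_s=\sum_{j<s}\tilde y_j .$$
Since $(\nabla Y)w=0$, the estimate (3.5) gives $|\chi_s|\le\eta$. Hence $|\tilde y_s|\le C\ln N$, and $\tilde Y_s=Y(X_s)+O(\ln^2N)$ for $s\le2J$. By (4.1), $|\tilde Y_s|\le\Lambda^C\sqrt N$.

The definition of $\chi_s$ gives $\mathbb E[\tilde y_s\mid\mathcal F_s]=\mathbb E[y_{s+m}\mid\mathcal F_s]$. So (3.8) and (3.5) yield
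$$|\mathbb E[\tilde y_s\mid\mathcal F_s]|\le\frac{\Lambda^C}N,\qquad |\mathbb E[\tilde y_s\mid\mathcal F_{s,t}]|\le\eta,\qquad \mathbb E[\tilde y_s\tilde y_s^{\mathsf T}\mid\mathcal F_{s,t}]=\Sigma(X_s)+O(\eta). \tag{4.6}$$
Here $\Sigma=\varsigma^2\,\nabla Y(\nabla Y)^{\mathsf T}$, and $\varsigma^2$ is the variance of $K_w$ in a direction orthogonal to $w$. The matrix $\Sigma$ is bounded, uniformly positive definite and $C/N$-Lipschitz.

**Step 2: alternating the walks.** For $2J$ moves, advance by one step the walk whose current level is lower, with ties going to $X$. Let $(s_k,t_k)$ be the step counts after $k$ moves. When the turn passes from one walk to the other, their levels differ by at most the effect of one jump. By (3.2), the levels therefore always differ by at most $C\ln N$.

Put $Z_k=\tilde Y_{s_k}-\tilde Y'_{t_k}$, and call $k$ *close* if $|Z_k|\le\Lambda^4$. Suppose one walk is currently within $\ln N$ of some point of the other path, past or future. By (3.3), that point is within $\Lambda^2$ steps of the other walk's current time. Thus $k$ is close.

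For each pair $(s,t)$ counted by $\mathcal I$, apply this observation at the first $k$ with $s_k=s$ or $t_k=t$. Each $k$ arises from at most $C\Lambda^2$ pairs, so
$$\mathcal I\le C\Lambda^2\,\#\{k\le2J:\ k\text{ is close}\}. \tag{4.7}$$
The same observation, with (4.5) and (4.6), bounds the conditional mean of $Z_{k+1}-Z_k$ by $\Lambda^C/N+\eta\mathbf 1\{k\text{ close}\}$. Its conditional second moment is $\Sigma+O(\eta)$, with $\Sigma$ evaluated at the moving walk.

**Step 3: the case $d=2$.** Let $F(z)=(\Lambda^8+z^2)^{1/2}$. This function is convex and 1-Lipschitz, and $F''\ge c\Lambda^{-4}$ on $|z|\le2\Lambda^4$. So the conditional mean of $F(Z_{k+1})-F(Z_k)$ is at least $c\Lambda^{-4}\mathbf 1\{k\text{ close}\}-\Lambda^C/N$. Sum over $k$ and use $\mathbb EF(Z_{2J})\le\Lambda^C\sqrt N$ and (4.7).

**Step 4: the case $d\ge3$.** Split the moves into $O(\Lambda^2)$ windows of length at most $N/\Lambda^2$. The two walks are within $\Lambda^C\sqrt N$ of each other. So throughout a window, $\Sigma$ at either walk is within $C/\Lambda$ of its value $\Sigma_0$ at the initial position of $X$.

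At the start of the window choose a bounded $2\times(d-1)$ matrix $\Pi$ with $\Pi\Sigma_0\Pi^{\mathsf T}=I_2$. For $z\in\mathbb R^2$ put $\rho^2=\Lambda^8+|z|^2$ and $F(z)=(\ln\rho^2)^2$. For $|z|\le N^2$,
$$\operatorname{tr}\nabla^2F=\frac{8(\Lambda^8\ln\rho^2+|z|^2)}{\rho^4}\ge\frac8{\rho^2},\qquad |\nabla^iF|\le\frac{C\ln N}{\rho^{i}}\quad(i=1,2,3).$$
By Taylor's formula, the conditional mean of $F(\Pi Z_{k+1})-F(\Pi Z_k)$ is at least
$$\frac4{\rho^2}-C\ln N\Big(\frac{\Lambda^C}{N\rho}+\frac{\eta\mathbf 1\{k\text{ close}\}}{\rho}+\frac1{\Lambda\rho^2}+\frac{\ln^3N}{\rho^3}\Big)\ge\frac1{\rho^2}-\frac{\Lambda^C}N .$$
Here we used $\Lambda\ge\ln^2N$, $\eta\le\Lambda^{-6}$, and $\rho\le C\Lambda^4$ at close moves. Since $0\le F\le C\ln^2N$, each window contains at most $\Lambda^C$ close moves in expectation. Now use (4.7). $\square$

**Theorem 4.2 (Convergence Rate Given the Sample).** *Assume (H), fix $A\ge100$, and let $f$ be a bounded $C^2$ function with bounded first and second derivatives. There are constants $C_*,C,N_0$ such that the following holds for the chain (2.1) on $n$ i.i.d. cells, with either clock. If $N\ge N_0$, $\lambda\ge\ln^{C_*}N$ and $n\le N^A$, then*
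$$\Big(\mathbb E\big|E^\omega f(S_\kappa)-f(\Phi_T(0))\big|^2\Big)^{1/2}\le\ln^C(1/\epsilon)\times\begin{cases}\epsilon^{1/2},&d\ge3,\\ \epsilon^{1/2}+\epsilon^{3/8}\lambda^{-1/2},&d=2.\end{cases}$$
*Here $f(S_\kappa)$ is read as $0$ if $\kappa=\infty$. In particular, up to powers of $\ln n$, the error is at most*

- *$n^{-1/d}$ for $d\ge3$, with $\epsilon=(n^{-1}\ln^{C_*}n)^{2/d}$ and $A>d$;*
- *$n^{-2/5}$ for $d=2$, with $\epsilon=n^{-4/5}$.*

*Proof.* Theorem 4.1 and Lemma 2.1, applied to a multiple of $f(S_\kappa)\mathbf 1_{\mathcal A}$, reduce the claim to the Poisson model. There (4.4) gives
$$f(S_\kappa)=f(\Phi_T(0))+N^{-1}R_{\bar\kappa}+O(N^{-1}\ln^2N).$$
By (4.2), $|\mathbb ER_{\bar\kappa}|\le\Lambda^C$. It remains to bound the variance of $E^\omega R_{\bar\kappa}$.

Let $D_s=\mathbb E[R_{\bar\kappa}\mid\mathcal F_{s+1}]-\mathbb E[R_{\bar\kappa}\mid\mathcal F_s]$, and define $D'_t$ in the same way for $X'$. By (4.2), $|D_s|\le\Lambda^C$. Conditional independence of the walks gives
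$$\operatorname{Var}(E^\omega R_{\bar\kappa})=\sum_{s,t<J}\mathbb E[D_sD'_t].$$

Split each term according to the $\mathcal F_{s,t}$-measurable event $\{\ell(X'_t)\le\ell(X_s)\}$. On this event, condition on $\mathcal F_{s,t+1}$, which determines $D'_t$. Since $\mathbb E[D_s\mid\mathcal F_s]=0$, the bound (4.5) gives
$$|\mathbb E[D_s\mid\mathcal F_{s,t+1}]|\le\Lambda^C\lambda^{-1}\#\{t'\le t+1:\ |X'_{t'}-X_s|\le\ln N\}.$$
For each $t'$ counted here we have $\ell(X'_t)-\ell(X'_{t'})\le C\ln N$. So (3.3) forces $t'-1\le t\le t'+\Lambda^2$. Summing over $s$ and $t$, this part contributes at most $\Lambda^C\lambda^{-1}\mathbb E\mathcal I$.

On the complementary event, exchange the roles of the two walks. Hence
$$\operatorname{Var}(E^\omega R_{\bar\kappa})\le1+\Lambda^C\lambda^{-1}\mathbb E\mathcal I,$$
and Lemma 4.2 completes the proof. $\square$

**Remark 4.2.** For $d\ge3$, the exponent $1/d$ cannot be improved within the range of Theorem 4.2. Fix $T>0$. By (4.6), $\tilde Y_{s\wedge\bar\kappa}$ is, up to an error $O(\Lambda^C)$, a martingale with increments $O(\Lambda^C)$. By Theorem 4.1 and the clock estimate in its proof, the total conditional covariance divided by $N$ converges in probability to a deterministic positive definite matrix.

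The martingale central limit theorem [7] then shows that $N^{-1/2}Y(X_\kappa)$ has a nondegenerate Gaussian limit in the Poisson model. By Lemma 2.1, for the i.i.d. sample also, $|Y(X_\kappa)|\ge c\sqrt N$ with probability at least $1/2$. Take $f\ge0$ with $f(x)=|Y(Nx)/N|^2$ near $\gamma$. This function does not depend on $N$ and vanishes on $\gamma$. Its error is at least $c\sqrt\epsilon\ge cn^{-1/d}$.

### 4.4 Failure at small degree

**Theorem 4.3 (Freezing at Vanishing Degree).** *Assume (H). There are constants $C,r_0$ such that, for fixed $T>0$ and $0<r\le r_0$, the chain on $n$ i.i.d. cells satisfies*
$$\mathbb P\Big(\max_{j\le T/\sqrt\epsilon}|S_j|\ge r\Big)\le\frac{C\lambda T}{r}+o(1)\qquad\text{as }\epsilon\to0,$$
*uniformly for $\lambda\le1$.*

*Proof.* Consider the Poisson model. In (2.4) the total rate is at least $g(0)/\lambda$, and the rate density of jumps to new points is at most $a(y)K(X_t,y)$. Hence
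$$\mathbb E\big[|X_{t+1}-X_t|;\ X_{t+1}\notin V_t\big]\le C\lambda .$$
The jumps to new points form a tree that joins every visited point to $0$. Therefore $\mathbb E\max_{j\le TN}|X_j|\le C\lambda TN$. Choose $r_0$ with $B(0,r_0)\subset\mathcal U'$, and apply Markov's inequality and Lemma 2.1. $\square$

**Remark 4.3.** If $\lambda\to0$, the limiting path under the step clock is constant. Taking $r=\alpha_\infty T/2$ with $T$ small shows that the limit $\dot x=\alpha_\infty\hat v(x)$ already fails for every sufficiently small fixed $\lambda$.

## 5 Conclusion

Under (H), the Gaussian-cosine chain follows the streamlines of the RNA velocity once $\sqrt\epsilon$ is a large constant multiple of the cell spacing $n^{-1/d}$. This order of the bandwidth is sharp on the time scale of [12]. The sampling errors average out along a path, and by symmetry their systematic part is parallel to $v$. Absorbing that part into the speed $\alpha$, or into the displacement clock, gives the rates of Theorem 4.2.

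Several questions remain open. We have not treated constant degrees between the ranges of Theorems 4.3 and 4.1, and we do not claim that the exponent $2/5$ is optimal for $d=2$. The theorems concern finite times away from the zeros of $v$, so they do not describe the stationary distribution of the chain.

## Appendix: The estimate on traps

We prove that the event $\mathcal E$ defined by (3.1) is very likely. Put
$$H(x,y)=\exp\big(-\theta(\ell(y)-\ell(x))+\beta|y-x|\big).$$
By (2.2),
$$\int K(x,y)H(x,y)\,dy=1-\theta\alpha_\infty\, w(x)\cdot\nabla\ell(x)+O(\theta^2+\beta+N^{-1}).$$
Choose $\theta$ small, and then $\beta,\delta>0$ small, so that for large $N$ and all $x$,
$$\int K(x,y)H(x,y)\,dy\le1-3\delta,\qquad H(x,x+w(x))\le1-\delta. \tag{A.1}$$

For $x\in\mathbb R^d$ let $\pi x$ be a nearest point of $\omega$. The function $r(x)=1+|x-\pi x|$ is 1-Lipschitz. Call $x$ *good* if
$$r(x)\le2\qquad\text{and}\qquad\sum_{y\in\omega}P(\pi x,y)H(x,y)\le1-\delta,$$
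and *bad* otherwise.

**Lemma A.1.** *Almost surely, for each $x_0\in\omega$ there are $k\ge0$ and bad points $x_1,\dots,x_k$ such that the balls $B(x_i,r(x_i)/3)$, $1\le i\le k$, are disjoint and*
$$\frac{u(x_0)}{\psi(x_0)}\le C\prod_{i=1}^k\rho(x_i)e^{-\beta|x_i-x_{i-1}|},\qquad \rho(x)=e^{Cr(x)^2}\sum_{y\in\omega}e^{-|y-x|}. \tag{A.2}$$

*Proof.* We have $u\le\psi+Pu$ on $\omega$. Extend $u$ to $\mathbb R^d$ by $u(x)=u(\pi x)$. The extension takes finitely many values. It has bounded support, because Voronoi cells are almost surely bounded.

Define a Markov kernel $Q$ and a defect $D$ as follows. At good points, $Q(x,\cdot)=P(\pi x,\cdot)$ and $D(x)=0$. At bad points,
$$Q(x,\cdot)=\delta_{x+w(x)},\qquad D(x)=\big(u(x)-u(x+w(x))\big)^+/\psi(x).$$
Then $u\le(C+D)\psi+Qu$ everywhere. For every $z$, the function $\phi_z(y)=\psi(y)e^{\beta|y-z|}$ satisfies $Q\phi_z\le(1-\delta)\phi_z$.

For $h\ge0$ put
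$$M(z,h)=\max\Big\{1,\ \sup_{y:\,u(y)>h}D(y)e^{-\beta|y-z|}\Big\}.$$
The function $F=(u-h)^+$ satisfies $F\le CM(z,h)\phi_z+QF$. Taking the supremum of $F/\phi_z$, which is finite, we obtain
$$(u-h)^+\le CM(z,h)\,\phi_z. \tag{A.3}$$

Now let $x$ be bad, and put $h=h(x)=\max\{u(y):|y-x|\le r(x)\}$. Then $h=u(z)$ for some $z\in\omega$ with $|z-x|\le3r(x)$. The cell $z'=\pi(x+w(x))$ lies within $2r(x)$ of $x$. From $u(z)\le\psi(z)+Pu(z)$ we get
$$K(z,z')\,(h-u(z'))^+\le\sum_{y\in\omega}K(z,y)\big[\psi(z)+(u(y)-h)^+\big].$$
The left side is at least $ce^{-25r(x)^2}D(x)\psi(x)$. On the right side, use (A.3) centered at $x$, the Lipschitz bound on $\ell$, and the inequality $K(z,y)e^{C|y-x|}\le e^{C'r(x)}e^{-|y-x|}$. If the constant in $\rho$ is large enough, this gives
$$2D(x)\le\rho(x)\,M(x,h(x)). \tag{A.4}$$

Start from $x_0$ and $h_0=0$. As long as $M(x_i,h_i)>1$, choose a bad point $x_{i+1}$ with
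$$u(x_{i+1})>h_i,\qquad M(x_i,h_i)\le2D(x_{i+1})e^{-\beta|x_{i+1}-x_i|},$$
and put $h_{i+1}=h(x_{i+1})$. The $h_i$ are strictly increasing values of $u$, so the procedure stops. Combining (A.3) at $x_0$ with (A.4) gives (A.2).

Finally, for $1\le i<j$ we have $u(x_j)>h_i$, and so $|x_j-x_i|>r(x_i)$. Since $r$ is 1-Lipschitz, $r(x_i)+r(x_j)<3|x_j-x_i|$. Hence the balls are disjoint. $\square$

**Theorem A.1.** *Assume (2.2) and $d\ge2$. For $\lambda\ge\lambda_0$ and $N\ge N_0$, we have $\mathbb P(\mathcal E^c)\le N^{-A-1}$.*

*Proof.* **Step 1: measuring irregularity.** Divide each cube $z+[0,1)^d$, $z\in\mathbb Z^d$, into subcubes of side $1/M_0$, where $M_0$ is a large constant. Call the cube *regular* if, in each subcube, the number of points of $\omega$ is within a factor $1\pm1/M_0$ of the integral of $\lambda a$. Put
$$\zeta_z=\mathbf 1\{\text{cube }z\text{ is not regular}\}\big(1+\lambda^{-1}\#(\omega\cap(z+[0,1)^d))\big),\qquad \xi(x)=\sum_ze^{-|z-x|}\zeta_z .$$
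The $\zeta_z$ are independent. Poisson Chernoff bounds give $\mathbb P(\zeta_z\ne0)\le Ce^{-c\lambda}$. The Cauchy–Schwarz inequality then gives $\mathbb Ee^{c\lambda\zeta_z}\le2$, for a smaller $c$ and $\lambda\ge\lambda_0$.

For a bounded Borel set $O$, the integral $\int_O\xi$ is a linear combination of the $\zeta_z$. Its coefficients lie in $[0,C]$ and sum to at most $C|O|$. By independence and Jensen's inequality, there is $c_1>0$ such that
$$\mathbb E\exp\Big(c_1\lambda\int_O\xi\Big)\le e^{C|O|}. \tag{A.5}$$
We will also use the elementary bounds
$$\xi(y)\ge e^{-|y-x|}\xi(x),\qquad \sum_{y\in\omega}e^{-|y-x|}\le C\lambda(1+\xi(x)). \tag{A.6}$$

**Step 2: bad points require irregularity.** Suppose $\xi(x)<c_2$. Then all cubes with $|z-x|\le\ln(1/c_2)$ are regular, and $|\pi x-x|\le\sqrt d/M_0$. Consider the sums
$$\lambda^{-1}\sum_{y\in\omega}K(\pi x,y),\qquad \lambda^{-1}\sum_{y\in\omega}K(\pi x,y)H(x,y).$$
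The cubes with $|z-x|>\ln(1/c_2)$ contribute at most $C\sum e^{-|z-x|}(1+\zeta_z)$, summed over those cubes. This tends to $0$ with $c_2$.

The nearer cubes give Riemann sums whose integrands are uniformly bounded, and equicontinuous away from $y=x$. So for $c_2$ small and $M_0,N$ large, the two sums are as close as we wish to $a(x)$ and $a(x)\int K(x,y)H(x,y)\,dy$. This holds uniformly in $x$ and $\lambda$. By (A.1), $x$ is good.

Thus $\xi(x)\ge c_2$ at every bad point $x$. If $r(x)$ exceeds a constant, then every point of $O_x=B(x,r(x)/3)$ lies in an empty cube, and so $\xi\ge c$ on $O_x$. With (A.6), every bad point therefore satisfies
$$\int_{O_x}\xi\ge c\big(\xi(x)+r(x)^d\big),\qquad\text{and hence}\qquad \ln\rho(x)\le C\ln\lambda\int_{O_x}\xi. \tag{A.7}$$
The second inequality uses $r^2\le r^d$.

**Step 3: summing over sequences.** Take a sequence from Lemma A.1. Let $z_i$ be the index of the cube containing $x_i$, and let $n_i=\lceil r(x_i)\rceil$. Put
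$$O=\bigcup_{i=1}^kB(z_i,n_i+\sqrt d),\qquad \Xi=\int_O\xi .$$
The balls $O_{x_i}$ are disjoint and lie in $O$. So (A.7) gives $\Xi\ge c\sum_in_i^d$, and it bounds the product in (A.2) by
$$\exp\Big(C\,\Xi\ln\lambda-\beta\sum_i|z_i-z_{i-1}|\Big).$$

Let $p=c_3\lambda/\ln\lambda$ with $c_3$ small. For $\lambda\ge\lambda_0$ we have $p\ge1$, and the $p$-th power of the product is at most
$$\exp\Big(c_1\lambda\Xi-c\lambda\sum_in_i^d-\beta\sum_i|z_i-z_{i-1}|\Big).$$
Sum this expression over all deterministic choices of $k$ and $(z_i,n_i)_{1\le i\le k}$. Apply (A.5) with $|O|\le C\sum_in_i^d$. For each $z_0$ we obtain
$$\mathbb E\sup_{x_0\in\omega\cap(z_0+[0,1)^d)}\Big(\frac{u(x_0)}{C\psi(x_0)}\Big)^p\le\sum_{k\ge0}\Big(\sum_{z\in\mathbb Z^d}e^{-\beta|z|}\sum_{j\ge1}e^{(C-c\lambda)j^d}\Big)^k\le2 .$$
By Markov's inequality and a union bound over cubes, the first condition in (3.1) fails with probability at most $CN^{2d-p/\sqrt\lambda}$. This is at most $N^{-A-2}$ when $\lambda_0$ is large.

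**Step 4: the remaining conditions.** By (A.5) for unit cubes and (A.6), we have $\xi\le C\ln N$ on $B_*$ with probability at least $1-N^{-A-2}$. With (A.6), this gives the third condition in (3.1).

If $\lambda\le\ln^2N$, the second condition follows from $W\ge g(0)/\lambda$. If $\lambda>\ln^2N$, all cubes meeting $B_*$ are regular with probability at least $1-N^{-A-2}$, and then $W\ge c$ on $\omega\cap B_*$. $\square$

## References

[1] V. Bergen, M. Lange, S. Peidli, F. A. Wolf, and F. J. Theis. Generalizing RNA velocity to transient cell states through dynamical modeling. *Nat. Biotechnol.*, 38:1408–1414, 2020.

[2] N. Berger and O. Zeitouni. A quenched invariance principle for certain ballistic random walks in i.i.d. environments. arXiv:math/0702306, 2007.

[3] E. Bolthausen and A.-S. Sznitman. On the static and dynamic points of view for certain random walks in random environment. *Methods Appl. Anal.*, 9:345–375, 2002.

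[4] C. Bordenave. Navigation on a Poisson point process. *Ann. Appl. Probab.*, 18:708–746, 2008.

[5] F. Comets and O. Zeitouni. A law of large numbers for random walks in random mixing environments. *Ann. Probab.*, 32:880–914, 2004.

[6] G. Debaussart-Joniec, T. Blanchard, and A. Kalogeratos. A Finslerian approach for embedding directed data. arXiv:2609.37649, 2026.

[7] P. Hall and C. C. Heyde. *Martingale Limit Theory and Its Application*. Academic Press, 1980.

[8] T. B. Hashimoto, Y. Sun, and T. S. Jaakkola. Metric recovery from directed unweighted graphs. *Proc. AISTATS*, 2015.

[9] L. F. James, A. Lijoi, and I. Prünster. Posterior analysis for normalized random measures with independent increments. *Scand. J. Stat.*, 36:76–97, 2009.

[10] G. La Manno et al. RNA velocity of single cells. *Nature*, 560:494–498, 2018.

[11] G. Last and M. Penrose. *Lectures on the Poisson Process*. Cambridge University Press, 2017.

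[12] T. Li, J. Shi, Y. Wu, and P. Zhou. On the mathematics of RNA velocity I: Theoretical analysis. *CSIAM Trans. Appl. Math.*, 2:1–55, 2021.

[13] T. Li, Y. Wang, G. Yang, and P. Zhou. On the mathematics of RNA velocity II: Algorithmic aspects. *CSIAM Trans. Appl. Math.*, 5:182–220, 2024.

[14] OpenAI. Directional transience implies ballisticity. Preprint, github.com/openai/math, 2026.

[15] R. S. Palais. Extending diffeomorphisms. *Proc. Amer. Math. Soc.*, 11:274–277, 1960.

[16] F. Rassoul-Agha and T. Seppäläinen. Almost sure functional central limit theorem for ballistic random walk in random environment. arXiv:0705.4116, 2007.

[17] A.-S. Sznitman and M. Zerner. A law of large numbers for random walks in random environment. *Ann. Probab.*, 27:1851–1869, 1999.
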